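# A Short Proof and a Correction of the Excess Risk Bound for Coupled Tensor Ring Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liu and Zhu bound the gap between test and training error in coupled tensor ring (TR) completion. Their argument uses permutational Rademacher complexity, Fox H-functions, the method of brackets and an approximation of distributions. We show that their theorem is false as printed, because its hypergeometric factor can be undefined or negative. We prove a corrected theorem from Taylor's formula, a second moment, the Cauchy–Schwarz inequality and the reflection principle. For a bounded loss and tensors drawn independently of a uniform split, it gives the printed individual bound, and the printed coupled bound whenever that factor is nonnegative. For tensors fitted to the data, it gives a uniform bound in terms of the expectation that the printed formula was meant to evaluate, with a smaller constant for every TR rank $R\ge2$.

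## 1 Introduction

Multi-way data from different sources often have modes in common. When entries are missing, coupled completion estimates the tensors together, so that samples of one inform the other.

Risk bounds are available for both convex and factorized models. Wimalawarne, Yamada and Mamitsuka [2] and Wimalawarne and Mamitsuka [3] treat coupled convex norms. Khavari and Rabusseau [4] bound the pseudo-dimension of general tensor networks. For tensor rings with shared factors, Huang, Liu and Zhu [1, Theorem 1] state an explicit bound under a Student's t model. We know of no proof other than theirs.

Their argument first reduces the risk to an expected product of factor norms, using permutational Rademacher complexity [5] and contraction. It then evaluates this expectation by a formal series calculation, after replacing the law of each squared norm by the approximation of [6]. The error of the replacement is not controlled.

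**The printed theorem cannot be proved at full strength, because it is false.** The contributions of this paper are the following.

1. We prove a corrected theorem by an elementary argument (Theorem 1 and Appendix A). A pair of tensors is compared with the zero pair, whose risk is controlled by one random walk. No complexity measure, special function or approximation is needed.
2. For tensors independent of a uniform split, we determine exactly when the printed inequalities hold (Corollary 1).
3. We disprove the printed statement and show by examples why the corrections are made (Section 4). The proof of Theorem 1 does not use these examples.

The tools are classical. The random walk formula is due to Gnedenko and Korolyuk [7]. Its estimate is due to Dümbgen, as reported by Greene and Wellner [8, Theorem 3]. The second moment is a conditional form of a standard calculation for random tensor networks; see [9]. Our uses of Cauchy–Schwarz and Jensen have counterparts in [1]. The only specialized result quoted without proof is Serfling's inequality [10], which is needed only when the two samples are split separately.

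Section 2 fixes the notation. Section 3 states the printed and corrected bounds. Section 4 gives the counterexamples and Section 5 concludes. The main proofs are in the appendices.

## 2 Notations and Preliminaries

### 2.1 Notations

Tensors are written in calligraphic letters, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. We write $(x)_j=x(x+1)\cdots(x+j-1)$. Given sample sizes $n_1,n_2\ge1$, put $n=n_1+n_2$ and

$$
\|\mathcal X,\mathcal Y\|=\sqrt{\|\mathcal X\|_{\mathrm F}^2/n_1+\|\mathcal Y\|_{\mathrm F}^2/n_2}.
$$

### 2.2 Preliminaries of tensor ring decomposition

Factors $\mathcal U^{(1)},\dots,\mathcal U^{(D_1)}\in\mathbb R^{R\times I\times R}$ define a tensor by

$$
\mathcal X(i_1,\dots,i_{D_1})=\sum_{r_1,\dots,r_{D_1}=1}^{R}\ \prod_{d=1}^{D_1}\mathcal U^{(d)}(r_d,i_d,r_{d+1}),\qquad r_{D_1+1}=r_1. \tag{1}
$$

Factors $\mathcal V^{(1)},\dots,\mathcal V^{(D_2)}$ define $\mathcal Y$ in the same way. The pair is *coupled* if $\mathcal U^{(d)}=\mathcal V^{(d)}$ for $d\le L$. Each factor has $k=IR^2$ entries.

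In the *Student model* of [1], the entries of the $D_1+D_2-L$ distinct factors are independent, with density proportional to $(1+x^2/2b)^{-a-1/2}$. We take $a>1$ and $b>0$. The moments

$$
m(s)=\mathbb E\|\mathcal U^{(1)}\|_{\mathrm F}^{2s}
$$

are finite for $-k/2<s<a$, and $m(1)=kb/(a-1)$. Set

$$
A=\prod_{d=1}^{D_1}\|\mathcal U^{(d)}\|_{\mathrm F}^2,\qquad
B=\prod_{d=1}^{D_2}\|\mathcal V^{(d)}\|_{\mathrm F}^2,\qquad
M=\mathbb E\sqrt{\frac A{n_1}+\frac B{n_2}}.
$$

The number $M$ is the expectation that Appendix B of [1] sets out to compute.

## 3 Excess Risk Bound

Fix a set $\Omega_i$ of $2n_i$ positions in the $i$-th tensor, and a target $t_\omega$ for each $\omega\in\Omega=\Omega_1\sqcup\Omega_2$. Split $\Omega$ at random into a training set $\mathbb T$ and a test set $\mathbb S$, each of size $n$. We cover both splits suggested by [1].

- The *pooled* split halves $\Omega$ uniformly. This is the setting of the risk bound in [5] on which [1] relies.
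- The *stratified* split halves $\Omega_1$ and $\Omega_2$ uniformly and independently. This enforces the condition $|\mathbb T_i|=|\mathbb S_i|$ of [1].

For a single tensor the two splits coincide. In both cases we read the size $|\mathbb T_i|$ in [1] as $n_i$.

The loss $l(x,t)$ is $\Lambda$-Lipschitz in $x$ and takes values in $[0,1]$. An example is $\min\{(x-t)^2,1\}$. The range condition is a hypothesis of [5] that [1] leaves unstated, and it cannot be dropped (Section 4.4). Writing $z_\omega$ for the entry of $(\mathcal X,\mathcal Y)$ at $\omega$, the excess risk is

$$
G(\mathcal X,\mathcal Y)=\frac1n\sum_{\omega\in\mathbb S}l(z_\omega,t_\omega)-\frac1n\sum_{\omega\in\mathbb T}l(z_\omega,t_\omega).
$$

### 3.1 The printed bound

Let $p=df_1^*$ and $q=df_2^*$ be the shape parameters of the F distribution fitted in [1]. We use only that they depend on $a$ and $k$ alone, and that $p>0$ and $q>1$, as the fitted family requires [6]. Put

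$$
\theta=\frac{qb}{pa},\quad
\kappa=\frac{\Gamma(p+\frac12)\Gamma(q-\frac12)}{\Gamma(p)\Gamma(q)},\quad
\beta_n=1+\frac2{\sqrt{2\pi n}-2},\quad
\eta_0(n)=\frac{\sqrt{n\ln(1/\delta)}}{n-\frac14}.
$$

Theorem 1 of [1] asserts that under the Student model, with probability at least $1-\delta$,

$$
G\le\Lambda\beta_n\frac{\theta^{D_2/2}\kappa^L}{\sqrt{n_2}}\,F+\eta_0(n). \tag{2}
$$

Here $F$ is the hypergeometric series

$$
F=\sum_{j\ge0}\binom{1/2}{j}
\left[\frac{(p)_j}{(1-q)_j}\right]^{D_1-L}
\left[\frac{(q-\frac12)_j}{(\frac12-p)_j}\right]^{D_2-L}w^j,
\qquad w=\frac{n_2}{n_1}(-\theta)^{D_1-D_2}. \tag{3}
$$

This form is prescribed for $|w|<1$. Otherwise the two tensors exchange roles. For the $i$-th tensor alone, the assertion is

$$
G\le\Lambda\beta_{n_i}\frac{(\sqrt\theta\,\kappa)^{D_i}}{\sqrt{n_i}}+\eta_0(n_i). \tag{4}
$$

### 3.2 The corrected bound

The "hypothesis class" of [1] is specified by a probability law, so it needs an interpretation. One can draw the pair from that law. Alternatively, one can follow the proof in [1], which replaces a supremum of norms over the class by an expected norm. The largest class that permits this replacement is

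$$
\mathcal H=\bigl\{\text{coupled pairs }(\mathcal X,\mathcal Y):\ \|\mathcal X,\mathcal Y\|\le\mathbb E\|\mathcal X^*,\mathcal Y^*\|\bigr\},
$$

where $(\mathcal X^*,\mathcal Y^*)$ follows the Student model. The theorem covers both readings.

**Theorem 1.** *Let $0<\delta<1$. Take $c=\frac12$ for the pooled split and $c=2$ for the stratified split, and put*

$$
\eta=\frac{\sqrt{(n+c)\ln(1/\delta)}}{n},\qquad
\gamma=\frac{\sqrt{2(n_1^2+n_2^2)}}{n},\qquad
C=\gamma R^{-\min(D_1,D_2)/2}.
$$

*(a) If $(\mathcal X,\mathcal Y)$ is independent of the split, then $G(\mathcal X,\mathcal Y)\le\eta$ with probability at least $1-\delta$.*

*(b) With probability at least $1-\delta$, all pairs simultaneously satisfy $G(\mathcal X,\mathcal Y)\le\gamma\Lambda\|\mathcal X,\mathcal Y\|+\eta$, and*

$$
\sup_{\mathcal H}G\le C\Lambda M+\eta. \tag{5}
$$

*Moreover, a pair with the Student law satisfies $\mathbb E\,G\le C\Lambda M$, however it depends on the split.*

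*(c) We have*

$$
M\le m(\tfrac12)^L\sqrt{\frac{m(1)^{D_1-L}}{n_1}+\frac{m(1)^{D_2-L}}{n_2}}. \tag{6}
$$

*For every odd positive integer $J<\min\{a,(k+1)/2\}$, we also have*

$$
M\le\frac{m(\frac12)^L}{\sqrt{n_2}}\sum_{j=0}^{J}\binom{1/2}{j}\,m(j)^{D_1-L}\,m(\tfrac12-j)^{D_2-L}\Bigl(\frac{n_2}{n_1}\Bigr)^j, \tag{7}
$$

*and the same inequality with the tensors exchanged.*

*For the $i$-th tensor alone, (a) and (b) hold with $n=n_i$, $c=\frac12$, the norm $\|\cdot\|_{\mathrm F}/\sqrt{n_i}$, $\gamma=\sqrt2$, $C=\sqrt2R^{-D_i/2}$ and $M=m(\frac12)^{D_i}/\sqrt{n_i}$.*

**Corollary 1.** *Draw the tensors from the Student model independently of the split. Then (4) holds as printed. For the pooled split and any parameters at which $F$ is defined, (2) holds as printed for all admissible $l$, $\Lambda$ and $\delta$ if and only if $F\ge0$.*

*Proof.* Since $(n+\frac12)(n-\frac14)^2=n^3-\frac{3n}{16}+\frac1{32}<n^3$, we have $\eta\le\eta_0(n)$ when $c=\frac12$. Part (a) therefore gives (4), and gives (2) when $F\ge0$. If $F<0$, enlarge $\Lambda$ until the right side of (2) is below $-1$. Then (2) fails, because $G\ge-1$. ∎

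The proof in [1] aims at the first term $\beta_n\Lambda M$, where $\beta_n>1$. Since $1\le\gamma\le\sqrt2$, we have $C\le1$ whenever $R\ge2$, and also for a pair with $n_1=n_2$. In these cases (5) has a smaller first term, and for $R\ge2$ the gain is exponential in the order. For $R=1$ the constant $C$ is optimal (Section 4.3).

Inequality (7) is the rigorous form of the hypergeometric expression. To see this, replace $m(s)$ by the fitted moment $\theta^s\Gamma(p+s)\Gamma(q-s)/(\Gamma(p)\Gamma(q))$. The right side of (7) becomes $\theta^{D_2/2}\kappa^{D_2}/\sqrt{n_2}$ times the partial sum of (3) up to $j=J$. The printed expression thus uses fitted moments, continues the sum past the range where the moments exist, and omits a factor $\kappa^{D_2-L}$.

Inequality (6) is the closed form in [1, (20)]. Each additional shared factor multiplies it by $m(\frac12)/\sqrt{m(1)}<1$, so the dependence on $L$ discussed there is retained. This compares upper bounds only, and does not show that coupling lowers the sample complexity.

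## 4 Counterexamples

### 4.1 The hypergeometric factor

**Proposition 1.** *Fix $a$, $I\ge2$, $R$, $L$, $n_2$, $\delta$ and $\Lambda>0$. If $q$ or $p-\frac12$ is an integer, then $F$ is undefined whenever $D_1,D_2>L$. Otherwise there exist $D_1=D_2$, $n_1$ and $b$, with $n_2<n_1\le I^{D_1}/2$, for which the right side of (2) is less than $-1$.*

The proof is in Appendix B. For these parameters $0<w<1$, so (2) is the prescribed form. It fails for every pair and every split, and hence under every interpretation of the hypothesis class. It also fails for the untruncated square loss at any pair with zero training error, since then $G\ge0$.

The remaining examples use $l(x,t)=\min\{|x-t|,1\}$ and $\Lambda=1$, unless stated otherwise.

### 4.2 Dependence on the split

Independence cannot be removed from Corollary 1. Take one tensor with $I=2n$, let $\Omega$ be a fibre along its last mode, and set all targets to zero. Draw $\mathcal X$ from the Student model, and let $\mathbb S$ consist of the $n$ positions with the largest absolute entries. By exchangeability, this split is uniform.

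Given all factors but the last, the losses $f_1,\dots,f_{2n}$ along the fibre are i.i.d. and nonconstant. Our split maximizes $G$, so

$$
G\ge\frac1n\sum_{j=1}^n|f_{2j-1}-f_{2j}|.
$$

By the law of large numbers, the right side has an almost surely positive limit as $n\to\infty$.

On the other hand, $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ gives

$$
\sqrt\theta\,\kappa\le\frac{q}{q-\frac12}\sqrt{b/a}\le2\sqrt{b/a}.
$$

So the right side of (4) tends to zero, and so does the probability that (4) holds. The calculation also exposes an error of scale. The fitted moment $\sqrt\theta\kappa$ is bounded in $k$, whereas the true moment is at least $\sqrt k\,\mathbb E|u|$, where $u$ is one entry of a factor.

### 4.3 The class and the constant

Let $R=1$, $D_1,D_2>L$ and $I\ge2\max(n_1,n_2)$. Place each $\Omega_i$ in the fibre $(1,\dots,1,\cdot)$, and set all targets to $-\frac12$. Take every factor except the last to be the first coordinate vector. Let the last factor of the $i$-th tensor equal $\alpha_i\in[0,\frac12]$ on its test positions, $-\alpha_i$ on its training positions, and zero elsewhere. Then

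$$
G=\frac{2n_1\alpha_1+2n_2\alpha_2}{n},\qquad
\|\mathcal X,\mathcal Y\|=\sqrt{2\alpha_1^2+2\alpha_2^2}.
$$

For $\alpha_1=\alpha_2=\frac12$, the pair fits the training data exactly and has $G=1$. So no nontrivial bound holds for all unconstrained solutions of this completion problem.

For $\alpha_i$ proportional to $n_i$, we get $G=\gamma\|\mathcal X,\mathcal Y\|$. When $R=1$, the radius of $\mathcal H$ is exactly $M$. If $b$ is small enough that $M\le1/\sqrt2$, then for every split some pair in $\mathcal H$ has $G=CM$. Since $\eta\to0$ as $\delta\to1$, the constant $C$ in (5) cannot be lowered.

### 4.4 The confidence term

The loss must be bounded. Take $l(x,t)=|x-t|$ and send one target to infinity. Then $G\to\infty$ whenever that position is in $\mathbb S$, which has probability $\frac12$. The right sides of (2) and (4) do not change.

For the stratified split, $\eta_0$ can be too small. Take $n_1=n_2=1$, targets $0$ and $1$ in each $\Omega_i$, and $D_1=D_2=L$, so that $F=\sqrt2$. Draw the pair from the Student model independently of the split, and let $b\to0$. With probability $\frac14$ both targets equal to $1$ lie in $\mathbb S$, and then $G\to1$. For $\delta=0.24$, the right side of (2) tends to $\eta_0(2)<0.97$, so (2) fails.

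Our stratified term satisfies $\eta\le(1+\frac3{4n})\eta_0(n)$. We do not determine whether $\eta_0$ suffices for large stratified samples.

## 5 Conclusion

The excess risk bound of [1] is false as printed, but it has an elementary correction. For a bounded loss and tensors independent of a pooled split, the printed inequalities follow from the reflection principle whenever their first term is nonnegative. For fitted tensors, comparison with the zero pair gives a uniform bound, and a finite Taylor sum replaces the hypergeometric series.

## Appendix A: Proof of Theorem 1

### A.1 Bounding the expectation $M$

The $L$ shared norms factor out of the square root in $M$ and are independent of the other norms. Jensen's inequality for the remaining square root gives (6).

For odd $J$, the derivative of order $J+1$ of $\sqrt{1+x}$ is negative on $[0,\infty)$. Taylor's formula therefore gives $\sqrt{1+x}\le\sum_{j=0}^J\binom{1/2}{j}x^j$ for all $x\ge0$. Taking $x=n_2A/(n_1B)$, we obtain

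$$
\sqrt{\frac A{n_1}+\frac B{n_2}}\le\frac1{\sqrt{n_2}}\sum_{j=0}^J\binom{1/2}{j}\Bigl(\frac{n_2}{n_1}\Bigr)^jA^jB^{1/2-j}.
$$

By independence,

$$
\mathbb E[A^jB^{1/2-j}]=m(\tfrac12)^L\,m(j)^{D_1-L}\,m(\tfrac12-j)^{D_2-L},
$$

which is finite by the condition on $J$. This proves (c).

### A.2 Bounding the expected F-norm

Condition on the norms of all factors in the Student model. The distinct factors remain independent, and the law of each is invariant under permutations and sign changes of its entries. So distinct entries of a factor $\mathcal U$ are uncorrelated, and each has mean zero and second moment $\|\mathcal U\|_{\mathrm F}^2/k$.

Now square (1). Two different summands use different entries of at least one factor, so the cross terms have conditional mean zero. Each of the $R^{D_1}$ diagonal terms has conditional mean $A/k^{D_1}$. Summing over the $I^{D_1}$ positions gives

$$
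\mathbb E\bigl[\|\mathcal X^*\|_{\mathrm F}^2\mid\text{norms}\bigr]=R^{-D_1}A.
$$

The corresponding value for $\mathcal Y^*$ is $R^{-D_2}B$. Conditional Jensen yields

$$
\mathbb E\|\mathcal X^*,\mathcal Y^*\|\le R^{-\min(D_1,D_2)/2}M. \tag{8}
$$

### A.3 Bounding the excess risk

Let $\sigma_\omega=1$ on $\mathbb S$ and $\sigma_\omega=-1$ on $\mathbb T$. To prove (a), condition on the pair. Its losses are then fixed numbers, which we order as $1\ge f_1\ge\dots\ge f_{2n}\ge0$.

*Pooled split.* The sums $s_j=\sigma_1+\dots+\sigma_j$ form a uniformly random $\pm1$ path from $0$ to $s_{2n}=0$. Summation by parts gives

$$
nG=\sum_{j=1}^{2n-1}(f_j-f_{j+1})s_j\le\max_{j\le2n}s_j.
$$

Let $1\le h\le n$ be an integer. Reflection after the first visit to $h$ maps the paths that reach $h$ bijectively onto the paths that end at $2h$. With $y_i=(2i-1)/(2n+1)$, it follows that

$$
\Pr\Bigl(\max_js_j\ge h\Bigr)=\frac{\binom{2n}{n+h}}{\binom{2n}{n}}
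=\prod_{i=1}^h\frac{1-y_i}{1+y_i}
\le e^{-2\sum_{i=1}^h y_i}=e^{-h^2/(n+1/2)}.
$$

For $h>n$ the probability is zero. Taking $h=\lceil n\eta\rceil$ gives $\Pr(G>\eta)\le\delta$.

*Stratified split.* Serfling's inequality ([10]; see [11, Proposition 2.2]) states the following. If $\Sigma$ is the sum of $r<N$ draws without replacement from $N$ numbers in $[0,1]$, then for $\lambda>0$,

$$
\ln\mathbb E\,e^{\lambda(\Sigma-\mathbb E\Sigma)}\le\frac{\lambda^2r}8\Bigl(1-\frac{r-1}N\Bigr).
$$

The contribution of $\Omega_i$ to $nG$ is $2(\Sigma-\mathbb E\Sigma)$ with $r=n_i$ and $N=2n_i$. By independence, $\ln\mathbb E\,e^{\lambda nG}\le\lambda^2(n+2)/4$. Chernoff's bound gives $\Pr(G>\eta)\le e^{-n^2\eta^2/(n+2)}=\delta$. This proves (a).

*Comparison with the zero pair.* For every pair and every split, the Lipschitz condition and two applications of Cauchy–Schwarz give

$$
G(\mathcal X,\mathcal Y)-G(0,0)
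\le\frac\Lambda n\sum_{\omega\in\Omega}|z_\omega|
\le\frac\Lambda n\Bigl(\sqrt{2n_1}\,\|\mathcal X\|_{\mathrm F}+\sqrt{2n_2}\,\|\mathcal Y\|_{\mathrm F}\Bigr)
\le\gamma\Lambda\|\mathcal X,\mathcal Y\|. \tag{9}
$$

By (a), $G(0,0)\le\eta$ with probability at least $1-\delta$. On this one event, (9) bounds all pairs, and (8) gives (5). Since $\mathbb E\,G(0,0)=0$, taking expectations in (9) and using (8) gives the last claim of (b).

For a single tensor, delete the terms of the other tensor throughout. ∎

## Appendix B: Proof of Proposition 1

If $q$ or $p-\frac12$ is an integer, a denominator in (3) vanishes, while no numerator does. Assume that neither is an integer, and take $D_1=D_2=L+r$ with $r$ even. Then

$$
F=\sum_{j\ge0}\binom{1/2}{j}g_j^r\Bigl(\frac{n_2}{n_1}\Bigr)^j,\qquad
g_j=\left|\frac{(p)_j(q-\frac12)_j}{(1-q)_j(\frac12-p)_j}\right|.
$$

We choose the parameters so that one negative term dominates.

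Put $s=p+q-1>0$. For large $j$,

$$
\rho_j:=\frac{g_{j+1}}{g_j}=\Bigl(1+\frac s{j+1-q}\Bigr)\Bigl(1+\frac s{j+\frac12-p}\Bigr).
$$

So $\rho_j$ eventually decreases strictly to $1$, and $g_j\to\infty$. Choose $j_0$ such that $\rho_j$ is strictly decreasing for $j\ge j_0$ and $g_{j_0}>g_j$ for all $j<j_0$.

For an even $h>j_0$, choose $v$ with $1/\rho_{h-1}<v<1/\rho_h$. Among $j\ge j_0$, the sequence $g_jv^j$ has its unique maximum at $j=h$. As $h\to\infty$ we have $v\to1$. We can therefore fix $h$ so large that $\frac12<v<1$ and $g_{j_0}v^{j_0}>g_jv^j$ for all $j<j_0$. The maximum at $h$ is then unique among all $j\ge0$.

Let $n_1=\lceil n_2v^{-r}\rceil$. Then $n_2/n_1=\tau_rv^r$, where $\tau_r\le1$ and $\tau_r\to1$. Since $\sum_j|\binom{1/2}{j}|<\infty$, dominated convergence gives

$$
\frac F{(g_hv^h)^r}=\sum_{j\ge0}\binom{1/2}{j}\tau_r^j\Bigl(\frac{g_jv^j}{g_hv^h}\Bigr)^r\longrightarrow\binom{1/2}{h}<0
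$$

as $r\to\infty$ through even integers.

Fix $r$ so large that $F<0$ and $2n_1\le2^r\le I^{D_1}$, which is possible because $v>\frac12$. Neither $F$ nor $\kappa$ depends on $b$, while $\theta$ is proportional to $b$. Hence the right side of (2) tends to $-\infty$ as $b\to\infty$. ∎
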